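# Cascades split the equilibrium landscape: barriers, gaps and lock-in in coordination games on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordination game on a sparse network has exponentially many Nash equilibria. It has long been proposed that a global cascade reflects a gap in their densities. We study this question on random graphs with finite degree variance and independent thresholds with positive, bounded, continuous densities. If the degrees have an exponential tail, there is no cascade if and only if, at every value of a uniform subsidy, the worst and best equilibria are joined by a path of equilibria with sublinear steps. Every intermediate density then carries exponentially many equilibria. The explanation by a density gap is false: on random regular graphs of any degree $K\ge4$ with Gaussian thresholds, there is an interval of disorder strengths with a cascade and no gap at any subsidy. For almost every subsidy, we also find the exact level of coordination that adaptive play with rare mistakes can reach from the state without adopters. Coalitions of bounded size can approach this level, whereas exceeding it requires mistakes by a positive fraction of the population within one memory span. The level is given by a solution of the cavity equation that is discarded when the extremal equilibria are computed.

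## I. Introduction

In a threshold model of coordination, an agent adopts an action when enough of her neighbours do. A small change of incentives can then cause a global cascade [2, 3]. On random graphs the minimal and maximal Nash equilibria are described by a scalar cavity equation, and a cascade is a jump of its solution [4, 5]. Much less is known about the equilibria in between. Dall'Asta [1] explored them with the cavity method, and asked how their organisation is related to cascades and to the outcomes of learning.

The static question also has a history in physics. The equilibria are the metastable states of the zero-temperature random field Ising model, and the extremal ones form its hysteresis loop. Detcheverry, Rosinberg, Tarjus and Pérez-Reche [6–8] developed the following scenario.

1. When the loop is continuous, every magnetization inside it carries exponentially many metastable states.
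2. A jump of the loop is due to a gap in the magnetizations of these states, over some range of the field.

The evidence consists of a replica solution for degree two [6], numerical work [7], and an expansion in the inverse degree [8].

We prove the first statement (Theorems 1 and 2). We disprove the second for Gaussian thresholds on random regular graphs of every degree $K\ge4$: a gap exists at weak disorder, but there is none just below the critical disorder (Theorem 3). The static counterpart of a cascade is instead a splitting of the set of equilibria in Hamming distance. For degree distributions with an exponential tail, a cascade occurs exactly when, at some field, the two extremal equilibria cannot be joined by small steps through equilibria (Theorem 2).

The splitting comes from a barrier that also limits learning. Adaptive dynamics in supermodular games are eventually confined between the extremal equilibria [9]. On the other hand, a suitable model of mistakes can select any equilibrium in the long run [10]. Exponential waiting times are known for particular dynamics, such as the logit rule on expanders [11], and the equilibria of networks with large degrees are studied in [12]. For bounded mean degree and almost every field, Theorem 4 gives the exact highest density reachable from the empty profile, over all adaptive rules and all patterns of rare mistakes.

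Several ingredients are borrowed. Our paths of equilibria are based on the first-order reversal curves that Shukla computed on the Bethe lattice [13]. Cohesive sets come from Morris [2], and pairs of mutually supporting agents were used as a source of entropy in [14]. Appendix A adapts the first-moment bound for small stopping sets of sparse codes [15].

Section II sets up the model, and Section III studies monotone processes on the limiting tree. Sections IV and V contain the static and the dynamic results. Section VI lists what remains open. Three technical lemmas are proved in the appendices.

## II. The coordination model and its cavity equation

There are $N$ agents on the node set $V$ of a graph $G$. Agent $i$ has degree $k_i$, chooses $x_i\in\{0,1\}$ and receives

$$u_i=\tau_i(1-x_i)+x_i\Big(H+\sum_{j\in\partial i}x_j\Big).$$

The field $H$ is a uniform subsidy to action 1. The model of [1] has $\tau_i=\theta_ik_i$ and $H=0$.

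We identify a profile with its set $X$ of adopters, the agents who play 1. Let $k_i(X)$ be the number of neighbours of $i$ in $X$, and put $T_i=\lceil\tau_i-H\rceil$. The best response to $X$ is

$$B_H(X)=\{i: k_i(X)+H\ge\tau_i\}=\{i:k_i(X)\ge T_i\}.$$

A set is *cohesive* if $X\subseteq B_H(X)$ and *closed* if $B_H(X)\subseteq X$. It is an equilibrium if it is both.

Write $\mathrm{cl}_H(S)$ for the smallest closed superset of $S$, and $\mathrm{core}(Z)$ for the largest cohesive subset of $Z$. Cores are always taken at field $H$. If $Z$ is closed, then $\mathrm{core}(Z)=\bigcap_JB_H^J(Z)$, and this set is an equilibrium. The minimal and maximal equilibria are $X_{\rm m}=\mathrm{cl}_H(\emptyset)$ and $X_{\rm M}=\mathrm{core}(V)$.

Two assumptions are in force throughout.

- **(A1)** $G$ is uniform among the graphs with given degrees $k_i\ge1$. The empirical degree distribution converges to $(p_k)$, and its second moment converges to $\sum_k k^2p_k<\infty$.
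- **(A2)** The thresholds are independent of each other and of $G$. The law of $\tau_i$ has a continuous, everywhere positive density $f_{k_i}$, and $\sup_k\|f_k\|_\infty<\infty$.

These cover Gaussian $\theta_i$ with positive variance on random regular graphs. By conditioning on the degrees, they also cover sparse Erdős–Rényi graphs with isolated nodes removed.

We work with the configuration multigraph and count neighbours with multiplicity. It is simple with probability bounded away from zero [16], so statements that hold with high probability (whp) transfer to $G$.

With $\tau$ drawn from $f_k$ in the $k$-th term, define

$$\Phi_H(h)=\sum_k\frac{kp_k}{\langle k\rangle}\,\mathbb P\big(\mathrm{Bin}(k-1,h)+H\ge\tau\big),\qquad R_H(h)=\sum_kp_k\,\mathbb P\big(\mathrm{Bin}(k,h)+H\ge\tau\big).$$

The *cavity equation* is

$$h=\Phi_H(h).\tag{1}$$

The function $R_H$ is strictly increasing, and

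$$\Phi_H'(h)=\sum_k\frac{k(k-1)p_k}{\langle k\rangle}\,\mathbb P\big(0<\tau-H-\mathrm{Bin}(k-2,h)\le1\big).\tag{2}$$

Let $h_-(H)$ and $h_+(H)$ be the least and greatest solutions of (1). Since $\Phi_H(0)>0$ and $\Phi_H(1)<1$, both lie in $(0,1)$, and $\Phi_H'\le1$ at both.

Each $h\in(0,1)$ solves (1) for exactly one field $\mathcal H(h)$. The function $\mathcal H$ is $C^1$ and tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Its derivative has the sign of $1-\Phi'_{\mathcal H(h)}(h)$. We call $H$ *regular* if $\Phi_H'\ne1$ at every solution of (1). By Sard's theorem, the regular fields form an open set of full measure.

Four densities will appear:

$$\rho_{\rm m}=R_H(h_-(H)),\qquad \rho_{\rm M}=R_H(h_+(H+1)),$$

$$\rho_\downarrow=R_H(h_+(H)),\qquad \rho_\uparrow=R_H(h_-(H+1)).$$

The first two form the hysteresis loop. A *cascade* is a discontinuity of $H\mapsto\rho_{\rm m}$.

Exchanging the two actions gives the *mirror game*, with thresholds $k_i-\tau_i$ and field $-H$. Its cavity map at field $-H+s$ is $g\mapsto1-\Phi_{H+1-s}(1-g)$. The mirror therefore exchanges the roles of $H$ and $H+1$, of $\rho_{\rm m}$ and $\rho_{\rm M}$, and of $\rho_\uparrow$ and $\rho_\downarrow$.

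We use the following known limits in probability, obtained from [5, Theorem 10] for the game and its mirror (see also [17]):

$$\frac{|X_{\rm m}|}N\to\rho_{\rm m}\ \text{ if }\Phi_H'(h_-(H))<1,\qquad \frac{|X_{\rm M}|}N\to\rho_{\rm M}\ \text{ if }\Phi_{H+1}'(h_+(H+1))<1.\tag{3}$$

## III. Monotone processes and their reversal

### A. The local limit

The marked graph converges locally in probability to a unimodular Galton–Watson tree $\mathbb T$ with root $o$ [18]. By unimodularity, a property that holds almost surely at the root holds almost surely at every node.

Consider a set $S$ defined by the same rule on every marked graph. We call it *finitary* if, almost surely, some finite ball of $\mathbb T$ around $o$ decides whether $o\in S$, whatever the graph outside that ball. Local convergence then gives $|S|/N\to\mathbb P(o\in S)$ in probability.

### B. Reversing a monotone process

The processes we use start from the empty set and add agents in well-ordered stages, by monotone nearest-neighbour rules. Such a process is *admissible* if each agent $i$ joins only after at least $T_i-1$ of her neighbours have joined. The basic example is iterated best response at a higher field. Its outcome is

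$$Z(s)=\mathrm{cl}_{H+s}(\emptyset),\qquad 0\le s\le1 .$$

This set is closed at field $H$. Lowering the field back to $H$ produces the equilibrium $\mathrm{core}(Z(s))$.

Run an admissible process on a tree, and let $Z$ be its outcome. Put $m_{j\to i}=1$ if $j$ joins when the process is run on her branch with $i$ removed, and $m_{j\to i}=0$ otherwise. In the first case we call $j$ a *sender* of $i$. Let $n_i$ be the number of senders of $i$.

Every neighbour that joins before $i$ is a sender, so $n_i\ge T_i-1$ for $i\in Z$. Call $i\in Z$ *weak* if $n_i=T_i-1$. A *weak ray* is an infinite path $i_0,i_1,\dots$ of weak agents with $m_{i_r\to i_{r+1}}=1$ and $m_{i_{r+1}\to i_r}=0$ for all $r$.

**Lemma 1.** *If an admissible process on a locally finite tree has no weak ray, then $\mathrm{core}(Z)$ is the union of the finite cohesive subsets of $Z$. It contains every agent of $Z$ that is not weak.*

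*Proof.* Let $i\in Z$ and let $j$ be a sender of $i$. In the process on the branch of $j$, collect $j$, her neighbours that joined earlier, their neighbours that joined earlier, and so on. By König's lemma this gives a finite subset of $Z$. Let $A_i$ consist of $i$ and these sets for all senders of $i$.

Every member $l\ne i$ of $A_i$ has at least $T_l$ neighbours in $A_i$: she has $T_l-1$ earlier ones, and one that is later or equal to $i$. Agent $i$ has $n_i$ neighbours in $A_i$.

Let $C$ be the union of the finite cohesive subsets of $Z$. There are three cases in which $i\in C$.

- If $i$ is not weak, then $A_i$ is cohesive.
- If $i$ has a neighbour $j\in C$ that is not a sender, then the union of $A_i$ with a finite cohesive set containing $j$ is cohesive.
- If $i$ has a neighbour $j\in Z$ with $m_{j\to i}=m_{i\to j}=0$, then $A_i\cup A_j$ is cohesive.

Suppose $i\in\mathrm{core}(Z)\setminus C$. Then $i$ is weak, so she has a neighbour $j$ in the core that is not a sender. By the last two cases, $j\notin C$ and $m_{i\to j}=1$. Repeating the argument at $j$ produces a weak ray. ∎

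**Lemma 2.** *Let $0\le s\le1$. On $\mathbb T$:*

*(a) $\mathbb P(o\in Z(s))=R_{H+s}(h_-(H+s))$. If (1) has a unique solution at field $H+s$, then $Z(s)$ is finitary.*

*(b) Almost surely, $Z(s)$ has no weak ray.*

*(c) $\mathbb P(o\in\mathrm{core}(Z(1)))=\rho_\uparrow$.*

*Proof.* (a) The messages are the least solution of

$$m_{i\to j}=\mathbf 1\Big\{\sum_{l\in\partial i\setminus j}m_{l\to i}+H+s\ge\tau_i\Big\},\tag{4}$$

and $i\in Z(s)$ exactly when $n_i+H+s\ge\tau_i$. Set all messages at depth $L$ to 0, or all to 1, and iterate (4) towards the root. This gives lower and upper bounds that are valid in any graph containing the ball. Their means converge to $h_-(H+s)$ and $h_+(H+s)$.

(b) It suffices to consider rays starting at $o$. Put $h=h_-(H+s)$, and let $n'$ be the number of children of a node that send her 1. Along a weak ray, each $i_r$ with $r\ge1$ belongs to $Z(s)$, receives 1 from her parent and sends 0 back. Hence she satisfies

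$$n'+H+s<\tau\le n'+1+H+s.\tag{5}$$

Consider nodes that send 0 to their parent. If such a node satisfies (5), let her offspring be her children that send 0. Otherwise she has no offspring.

This defines a Galton–Watson process. Its mean is $(1-h)^{-1}\mathbb E[(k-1-n')\mathbf 1_{(5)}]$ with $k$ size-biased, which equals $\Phi'_{H+s}(h)\le1$ by (2). Having no offspring has positive probability, so the process dies out.

(c) Let $s=1$. A weak agent $i$ sends 1 to every neighbour $j$ that is not her sender. Such a $j$ has at most $T_j-2$ other senders, so she is weak if she belongs to $Z(1)$. A weak agent in the core would therefore start a weak ray. Thus the core is $\{i:n_i\ge T_i\}$, which has density $\rho_\uparrow$. ∎

### C. Chains of equilibria

We say that two equilibria of $G$ are *linked* if, for every $\varepsilon>0$, they are whp joined by a sequence of equilibria whose consecutive terms differ in at most $\varepsilon N$ agents.

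**Lemma 3.** *Let $Z_t$, with $t$ in a compact interval $[t_0,t_1]$, be closed sets that increase with $t$ on every graph. Suppose that each $Z_t$ is finitary, that its core on $\mathbb T$ is almost surely a union of finite cohesive sets, and that $\mathbb P(o\in Z_t)$ is continuous in $t$. Then each $\mathrm{core}(Z_t)$ is finitary, and $\mathrm{core}(Z_{t_0})$ and $\mathrm{core}(Z_{t_1})$ are linked.*

*Proof.* If $o\in\mathrm{core}(Z_t)$, a finite cohesive subset of $Z_t$ certifies this. Otherwise $o\notin B_H^J(Z_t)$ for some $J$. Both certificates involve $Z_t$ only in a finite ball, so the core is finitary.

If $t'\to t$ monotonically, then almost surely $Z_{t'}$ eventually agrees with $Z_t$ on that ball. Hence $\mathbb P(o\in\mathrm{core}(Z_t))$ is continuous in $t$.

On $G$ the cores are nested equilibria, so their Hamming distances are differences of sizes. A sufficiently fine grid of values of $t$ gives the required sequence. ∎

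## IV. The landscape of equilibria

### A. General random graphs

We call the landscape *connected* if $X_{\rm m}$ and $X_{\rm M}$ are linked. We call it *split* if, for some $\varepsilon>0$, whp no sequence of equilibria joins them with steps of at most $\varepsilon N$.

The density spectrum is *full* if the following two properties hold.

- Whp, for every integer $\ell\in[|X_{\rm m}|,|X_{\rm M}|]$, some equilibrium has size within 1 of $\ell$.
- For every $\varepsilon>0$ there is $c>0$ such that, whp, there are at least $e^{cN}$ such equilibria for every $\ell$ at distance at least $\varepsilon N$ from both ends.

The spectrum has a *gap* if some fixed nonempty open interval whp lies between $|X_{\rm m}|/N$ and $|X_{\rm M}|/N$ and contains the density of no equilibrium.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If (1) has a unique solution at every field in $[H,H+1]$, then at field $H$ the landscape is connected and the spectrum is full.*

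*(b) If $H$ or $H+1$ is a regular field at which (1) has several solutions, then the landscape at field $H$ is split.*

The entropy in part (a) comes from the following lemma.

**Lemma 4.** *There is $b>0$ such that the spectrum is full whenever, whp, $X_{\rm m}$ and $X_{\rm M}$ are joined by equilibria with steps of at most $bN$. For Gaussian thresholds on regular graphs, $b$ can be chosen uniformly on compact sets of fields and positive variances.*

*Proof.* Call an edge $ij$ a *free pair* if $T_i=T_j=1$ and every other neighbour $l$ of $i$ or $j$ has $T_l>k_l$. Free pairs are disjoint. In any equilibrium the two members of a free pair agree, and switching both gives another equilibrium.

By (A2) and local convergence, the number $P$ of free pairs is whp at least $bN$ for some $b>0$. Its limiting density is continuous in the Gaussian parameters.

Let $a(X)$ count the adopters of $X$ outside free pairs. From an equilibrium $X$ we obtain $\binom Pj$ equilibria of size $a(X)+2j$, for each $0\le j\le P$.

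Along the given path, $a$ moves from $|X_{\rm m}|$ to $|X_{\rm M}|-2P$ in steps of at most $bN$. Let $0\le\varepsilon\le b/2$, and let $\ell$ be at distance at least $\varepsilon N$ from both ends. The first $X$ on the path with $\ell-a(X)\le2P-\varepsilon N$ also has $\ell-a(X)\ge\varepsilon N$. Take $j=\lceil(\ell-a(X))/2\rceil$. ∎

*Proof of Theorem 1.* (a) The unique solution of (1) is continuous on $[H,H+1]$. By Lemmas 1–3, $X_{\rm m}=\mathrm{core}(Z(0))$ is linked to $\mathrm{core}(Z(1))$. The latter is contained in $X_{\rm M}$ and has limiting density $\rho_\uparrow=\rho_{\rm M}$.

The messages $m_{j\to i}=\mathbf 1\{j\in X_{\rm M}\}$ form a subsolution of (4) with $s=1$. They are therefore bounded by every iterate of (4) started from all ones. Local convergence gives $|X_{\rm M}|/N\le\rho_{\rm M}+o(1)$ in probability. So the last step, from $\mathrm{core}(Z(1))$ to $X_{\rm M}$, is sublinear. Lemma 4 gives fullness.

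(b) We use Theorem 4, whose proof in Section V does not depend on this section. By the mirror symmetry, assume that $H+1$ is regular with several solutions. Then $\rho_\uparrow<\rho_{\rm M}$. Take $\varepsilon<\rho_{\rm M}-\rho_\uparrow$ and the corresponding $\delta$ from Theorem 4(b).

Iterate best response from $\emptyset$ to $X_{\rm m}$, and then follow any path of equilibria with steps of at most $\delta N$. This is a play with memory one and at most $\delta N$ errors per period. Its density never exceeds $\rho_\uparrow+\varepsilon$, so by (3) it cannot reach $X_{\rm M}$. ∎

**Theorem 2.** *Assume (A1) and (A2), and suppose that $(p_k)$ has a finite exponential moment. If there is no cascade, then at every field the landscape is connected and the spectrum is full. If there is a cascade, then the landscape is split on a nonempty open set of fields.*

*Proof.* For complex $h$, the $k$-th probability in the definition of $\Phi_H(h)$ is a polynomial of modulus at most $(|h|+|1-h|)^{k-1}$. Hence $\Phi_H$ is analytic near $[0,1]$. Since $\Phi_H(0)>0$, equation (1) has finitely many solutions, so $\mathcal H$ is constant on no interval.

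If $\mathcal H$ is strictly increasing, then $\rho_{\rm m}$ is continuous and Theorem 1(a) applies at every field.

Otherwise there are $a<a'$ with $\mathcal H(a)>\mathcal H(a')$. The increasing function $h_-$ runs from 0 to 1 without taking the value $a'$, so $\rho_{\rm m}$ jumps. Every field in $(\mathcal H(a'),\mathcal H(a))$ has several solutions, and Theorem 1(b) applies to the regular ones. ∎

### B. Random regular graphs with Gaussian thresholds

Let $G$ be $K$-regular and let $\theta_i$ be Gaussian with mean $\mu$ and standard deviation $\sigma>0$, as in [1]. Equivalently, $\tau_i$ is centred Gaussian with standard deviation $K\sigma$, and $H=-K\mu$.

For $K\le3$, the polynomial $\Phi_H(h)-h$ has degree at most two and takes opposite signs at 0 and 1. It has exactly one root in between, so the landscape is connected and the spectrum is full for all $\mu$ and $\sigma>0$. This proves the continuity of the spectrum found numerically in [1] for $K=3$ and $\sigma>0$.

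**Theorem 3.** *For every $K\ge4$ there are $0<\sigma_0<\sigma_1<\sigma_{\rm c}<\infty$ with the following properties.*

*(a) For $\sigma\ge\sigma_{\rm c}$ there is no cascade. At every field the landscape is connected and the spectrum is full.*

*(b) For $\sigma<\sigma_{\rm c}$, the fields at which (1) has several solutions form an interval $[H_1,H_2]$ with $H_1<H_2$. There is a cascade at $H_2$. The landscape is split whenever $H$ or $H+1$ lies in $(H_1,H_2)$.*

*(c) For $\sigma_1<\sigma<\sigma_{\rm c}$, the landscape is connected whenever neither $H$ nor $H+1$ lies in $[H_1,H_2]$. The spectrum is full at every field, including those where the landscape is split.*

*(d) For $\sigma<\sigma_0$ and $\mu=3/(2K)$, the spectrum has a gap.*

*Proof.* Parts (a) and (b) follow from Theorem 1 and Lemma 6 in Appendix B. That lemma also shows that, as $\sigma\uparrow\sigma_{\rm c}$, the interval $[H_1,H_2]$ stays bounded and

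$$H_2-H_1\to0,\qquad h_+(H_2)-h_-(H_1)\to0.\tag{6}$$

(c) If $[H,H+1]$ misses $[H_1,H_2]$, use Theorem 1(a). The remaining fields lie in a fixed compact set. On this set the constants $b$ of Lemma 4 and $c_*$ of Lemma 7 (Appendix C) are bounded below as $\sigma\uparrow\sigma_{\rm c}$. The mirror game is the same Gaussian model at field $-H-K$.

Suppose first that $[H_1,H_2]\subset(H,H+1)$. By (6) and the mirror symmetry, we may assume $H_1-H>1/4$. Choose $s_-$ slightly below $H_1-H$ and $s_+$ slightly above $H_2-H$.

The proof of Theorem 1(a) links $X_{\rm m}$ to $\mathrm{core}(Z(s_-))$, and $\mathrm{core}(Z(s_+))$ to $X_{\rm M}$. By (6), Lemma 7 links the two cores. So the landscape is connected, and the spectrum is full by Lemma 4.

In the remaining case we may assume $H\in[H_1,H_2]$, again by symmetry. Choose $s$ slightly above $H_2-H$. As before, $\mathrm{core}(Z(s))$ is linked to $X_{\rm M}$. Moreover, $X_{\rm m}\subseteq\mathrm{core}(Z(s))\subseteq Z(s)$. The local bounds in the proof of Lemma 2(a) give

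$$|Z(s)\setminus X_{\rm m}|/N\le R_{H+s}(h_-(H+s))-R_H(h_-(H))+o(1).$$

By (6), this is less than $b$ when $\sigma$ is close to $\sigma_{\rm c}$. Lemma 4 gives fullness.

(d) Here $H=-3/2$, and $\mathbb P(T_i\ne2)\to0$ as $\sigma\to0$. In an equilibrium, a non-adopter with $T_i=2$ has at least $K-1\ge3$ non-adopting neighbours. Apply Lemma 5 of Appendix A with all $r_i=3$. It gives $\eta<\omega$, independent of $\sigma$, such that for small $\sigma$ whp no equilibrium has density in $[1-\omega,1-\eta]$.

As $\sigma\to0$, the maps $\Phi_H$ and $\Phi_{H+1}$ converge in $C^1$ to $\mathbb P(\mathrm{Bin}(K-1,h)\ge2)$ and $1-(1-h)^{K-1}$. Hence $h_-(H)\to0$ and $h_+(H+1)\to1$, and the slopes at these points tend to zero. So (3) applies, with $\rho_{\rm m}\to0$ and $\rho_{\rm M}\to1$. ∎

Free pairs also give information about the "knee" of the loop, left open in [8]. The band of equilibria just above $X_{\rm m}$ keeps a width of at least $2b$ as $H\uparrow H_2$. It does not shrink to a point before the cascade.

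## V. Equilibrium selection by adaptive play

### A. A barrier common to all adaptive rules

A *play* is any finite or infinite sequence of profiles $X_1,X_2,\dots$, with $X_t=\emptyset$ for $t\le0$. Given a memory $M\ge1$, we say that agent $i$ *errs* in period $t$ if

$$i\in X_t\setminus B_H(X_{t-M}\cup\dots\cup X_{t-1}).$$

She then plays 1 although this would not be optimal even if all her recently adopting neighbours adopted together. Errors may be correlated, or chosen by a planner who knows the whole network.

**Theorem 4.** *Assume (A1) and (A2). Let $H+1$ be regular and let $\varepsilon>0$.*

*(a) There is $q$ such that, whp, from every equilibrium one can reach an equilibrium of density at least $\rho_\uparrow-\varepsilon$ by repeating the following move: switch at most $q$ agents to action 1, then let best response settle.*

*(b) There is $\delta>0$ such that whp the following holds for every $M$ and every play. If at most $\delta N$ agents err during any $M$ consecutive periods, then $|X_t|\le(\rho_\uparrow+\varepsilon)N$ for all $t$.*

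*If $H$ is regular, the mirror statements hold with $\rho_\downarrow$.*

Thus small interventions can bring the population arbitrarily close to the best equilibrium if (1) has a unique solution at $H+1$. If it has several, the population is locked in at or below $\rho_\uparrow<\rho_{\rm M}$.

*Proof of (a).* By Lemmas 1 and 2 and local convergence, the cohesive sets of size at most $q$ whp cover at least $(\rho_\uparrow-\varepsilon)N$ agents when $q$ is large. Add these sets one at a time. The union of an equilibrium and a cohesive set is cohesive, so best response increases from it to a new equilibrium. ∎

*Proof of (b).* We remove the agents that small groups could convert, and show that adoption among the others cannot grow.

**Step 1: the residual graph.** Put $Z_L=B_{H+1}^L(\emptyset)$. These sets increase with $L$. Reveal the thresholds, and then successively the edges incident to $Z_1,\dots,Z_L$. The remaining half-edges are still uniformly matched. For $i\notin Z_L$ put

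$$d_i=k_i-k_i(Z_L),\qquad r_i=\max\{2,\,T_i-k_i(Z_L)\}.$$

If $i\notin Z_{L+1}$, then $r_i=T_i-k_i(Z_L)$.

Write $h=h_-(H+1)$. On $\mathbb T$, the root lies outside $Z(1)$ exactly when $n_o\le T_o-2$. In that case her neighbours in $Z(1)$ are her senders. Since $n_o\sim\mathrm{Bin}(k_o,h)$, letting $N\to\infty$ and then $L\to\infty$ gives

$$\frac1N\sum_i d_i\to\langle k\rangle(1-h)\big(1-\Phi_{H+1}(h)\big)=\langle k\rangle(1-h)^2,$$

$$\frac1N\sum_{i:\,r_i=2}d_i(d_i-1)\to\langle k\rangle(1-h)^2\,\Phi_{H+1}'(h).$$

By regularity, $\Phi'_{H+1}(h)<1$. So Lemma 5 applies to the residual graph for all large $L$, with constants that do not depend on $L$.

Call $i\in U$ *deficient* in $U$ if $k_i(U)<r_i$. The lemma provides $\omega>0$ such that, for all small $\eta$ and with $\gamma=(\log\eta)^{-2}$, whp

$$\text{every }U\subseteq V\setminus Z_L\text{ with }\eta N\le|U|\le\omega N\text{ has more than }\gamma|U|\text{ deficient members.}\tag{7}$$

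Let $Q=\lceil\eta^{-1/2}\rceil$. We choose the constants in the following order.

1. Take $\eta$ so small that $2(Q+1)\eta\le\omega$ and $Q^{-1}\log(Q+1)\le\gamma/2$. Step 3 imposes one more upper bound on $\eta$.
2. Put $\delta=\gamma\eta/(4Q)$.
3. Take $L$ so large that whp $|Z_{L+1}\setminus Z_L|\le\gamma\eta N/4$.

**Step 2: confinement.** Put $W_t=X_t\setminus Z_L$. We claim that

$$\Big|\bigcup_{t-M<u\le t}W_u\Big|\le\eta N\quad\text{for all }t.\tag{8}$$

Suppose that $t$ is the first period at which (8) fails. Choose a subset $U_0$ of this union, of size $\lfloor\eta N\rfloor+1$, that contains every $W_u$ with $t-M<u<t$. Define

$$U_j=U_0\cup\bigcup_{t-(j+1)M<u\le t-M}W_u,\qquad 1\le j\le Q.$$

Since (8) holds before $t$, we have $|U_j|\le(j+1)|U_0|\le\omega N$. Therefore some $j<Q$ satisfies $|U_{j+1}|/|U_j|\le(Q+1)^{1/Q}$. For this $j$,

$$|U_{j+1}\setminus U_j|\le\tfrac\gamma2|U_{j+1}|.$$

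Take $i\in U_j\setminus Z_{L+1}$ who does not err during $(t-QM,t]$. She adopted in some period of $(t-(j+1)M,t]$, so she has at least $T_i$ neighbours in $Z_L\cup U_{j+1}$. Hence she is not deficient in $U_{j+1}$. The number of deficient members of $U_{j+1}$ is thus at most

$$\tfrac\gamma2|U_{j+1}|+Q\delta N+\tfrac14\gamma\eta N\le\gamma|U_{j+1}|.$$

This contradicts (7).

**Step 3: the exact level.** By Lemma 2(c), there is $J$, independent of the constants above, with

$$\mathbb P\big(o\in B_H^J(Z(1))\big)\le\rho_\uparrow+\varepsilon/3.$$

Since $Z_L\subseteq Z(1)$, local convergence gives $|B_H^J(Z_L)|\le(\rho_\uparrow+\varepsilon/2)N$ whp.

Fix $t$ and put $Y_j=\bigcup_{t-jM\le u\le t}X_u$. Let $E$ consist of $Y_J\setminus Z_L$ and all agents who err during $[t-JM,t]$. By (8), $|E|\le2(J+1)\eta N$.

We have $Y_J\subseteq Z_L\cup E$ and $Y_j\subseteq B_H(Y_{j+1})\cup E$ for $j<J$. By induction, every agent of $X_t=Y_0$ belongs to $B_H^J(Z_L)$ or lies within distance $J$ of $E$.

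Any set $A$ has at most $(|A|\sum_ik_i^2)^{1/2}$ neighbours. So if $\eta$ was chosen small enough in terms of $J$ and $\varepsilon$, at most $\varepsilon N/2$ agents lie within distance $J$ of $E$. ∎

### B. Logit rule, fictitious play and reinforcement learning

Let a revising agent choose action 1 with probability $\big(1+e^{-\beta(y_i(t)+H-\tau_i)}\big)^{-1}$. We consider three of the dynamics studied in [1], each started from a history without adopters.

- *Logit rule.* One uniformly chosen agent revises in each period, and $y_i(t)=k_i(X_{t-1})$.
- *Smoothed fictitious play.* All agents revise, and $y_i(t)=t^{-1}\sum_{0\le u<t}k_i(X_u)$.
- *Online reinforcement learning.* All agents revise, and $y_i(t)=\alpha\sum_{u<t}(1-\alpha)^{t-1-u}k_i(X_u)$ with $0<\alpha\le1$.

In the last case our $\beta$ is the intensity of choice of [1] divided by $\alpha$. It is therefore large when memory is long.

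**Corollary.** *Under the assumptions of Theorem 4, there are $\beta_0,c>0$, independent of $\alpha$, such that for $\beta\ge\beta_0$ each of these dynamics whp has density at most $\rho_\uparrow+\varepsilon$ during the first $e^{cN}$ periods.*

*Proof.* Take $\delta$ from Theorem 4(b). Call $i$ *fragile* if $\tau_i-H-(T_i-1)\le5\zeta k_i$. Fix $\zeta<1/2$ so small that whp fewer than $\delta N/2$ agents are fragile.

Generate each choice by comparing an independent uniform variable with the probability of choosing 1. Call a value below $e^{-\beta\zeta}$ a *slip*. A non-fragile agent with $y_i(t)\le T_i-1+4\zeta k_i$ chooses 1 only by a slip.

*Logit rule.* Take $M=2CN$ with $C$ an integer. Fix $M$ consecutive periods, and divide the $2M$ periods that end with them into four equal intervals. A non-fragile agent can err in the fixed periods only if she slips in one of these intervals, or is never selected in one of them. The expected number of such agents is at most $(4e^{-C}+4Ce^{-\beta\zeta})N$.

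Choose $C$, and then $\beta_0$, to make this less than $\delta N/4$. By the bounded differences inequality, the number exceeds $\delta N/2$ with exponentially small probability. A union bound and Theorem 4(b) complete this case.

*Learning rules.* Divide time into blocks. For reinforcement learning, use blocks of length $\lceil\zeta/\alpha\rceil$. For fictitious play, start blocks at $t_1=1$ and $t_{j+1}=\lceil(1+\zeta)t_j\rceil$. Choose $M$ with $(1+\zeta)^{-M}\le\zeta$.

In $y_i(t)$, the current block has weight at most $\zeta$. So does the whole past before the preceding $M$ blocks. Within a block, the weights differ by a factor of at most 2.

Let $\tilde X_j$ be the set of agents who adopt in more than a fraction $\zeta$ of block $j$. If $i$ has fewer than $T_i$ neighbours in $\tilde X_{j-M}\cup\dots\cup\tilde X_{j-1}$, then $y_i(t)\le T_i-1+4\zeta k_i$ throughout block $j$.

For $t$ in block $j$, consider the play $\tilde X_1,\dots,\tilde X_{j-1},X_t$. A non-fragile agent errs in a term of this play only if she slips in more than a fraction $\zeta$ of the corresponding block, or slips at time $t$. Each such event has probability at most $e^{-\beta\zeta}/\zeta$, independently across agents.

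Choose $\beta_0$ with $Me^{-\beta_0\zeta}/\zeta<\delta/4$. Chernoff's bound, a union bound over $t\le e^{cN}$, and Theorem 4(b) give the result. ∎

## VI. Conclusions

The extremal equilibria use only the least solution of the cavity equation at $H$ and the greatest solution at $H+1$. The other two extremal solutions mark barriers. At regular fields with several solutions, these barriers split the landscape and confine every adaptive rule with sufficiently rare mistakes. The density spectrum can fail to show them, because equilibria on opposite sides of a barrier can have the same density.

Three questions remain open here.

- When (1) has several solutions only at fields strictly between $H$ and $H+1$, we have proved connectedness only for Gaussian regular graphs near $\sigma_{\rm c}$.
- Connectedness, as defined here, concerns the two extremal equilibria. We have not shown that every other equilibrium is linked to them.
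- We have not located the disorder at which a density gap first opens. Theorem 3 places it strictly between $0$ and $\sigma_{\rm c}$.

## Appendix A: Absence of small, nearly cohesive sets

**Lemma 5.** *Fix $c_0>0$ and $0\le\kappa<1$. Consider a configuration multigraph on a subset of $V$, with degrees $d_i\le k_i$ and integers $r_i\ge2$, such that*

$$D=\sum_i d_i\ge c_0N,\qquad \sum_{i:\,r_i=2}d_i(d_i-1)\le\kappa D.$$

*There are $0<\eta_0<\omega<1$, depending only on $c_0$, $\kappa$ and the degrees in (A1), with the following property. Let $\eta<\eta_0$ and $\gamma=(\log\eta)^{-2}$. Then whp every set $U$ with $\eta N\le|U|\le\omega N$ has more than $\gamma|U|$ members $i$ with fewer than $r_i$ neighbours in $U$.*

*Proof.* Suppose $U$ violates the conclusion and spans $m$ edges. Then $m\ge(1-\gamma)|U|\ge|U|/2$. Put $\lambda^2=2m/D$. By (A1) and the Cauchy–Schwarz inequality,

$$\eta/C\le\lambda^2\le C\sqrt\omega$$

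for a constant $C$.

The $2m$ half-edges of these edges are matched among themselves. Call a node *exceptional* if it carries exactly one of them, or if it carries exactly two and $r_i>2$. There are at most $2\gamma m$ exceptional nodes.

Let $g_i$ be the sum $\sum_j\binom{d_i}j\lambda^j$ with the exceptional terms multiplied by $\lambda^2$. The number of possible sets of $2m$ half-edges is at most $\lambda^{-2m-4\gamma m}\prod_ig_i$.

The inequality $\log(e^u-u)\le u^2$ for $u\ge0$ gives $\log g_i\le2k_i^2\lambda^2$ for all $i$. If $k_i\le\Delta$, we also have

$$\log g_i\le\mathbf 1\{r_i=2\}\binom{d_i}2\lambda^2+2^\Delta\lambda^3 .$$

Put $\nu=(1-\kappa)/4$. By (A1), the $k_i^2$ are uniformly integrable. Choosing $\Delta$ large and then $\omega$ small, we obtain

$$\sum_i\log g_i\le\lambda^2\Big(\frac{\kappa D}2+2^\Delta\lambda N+2\sum_{i:\,k_i>\Delta}k_i^2\Big)\le(\kappa+\nu)m .$$

A given set of $2m$ half-edges is matched within itself with probability at most

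$$\frac{(2m-1)!!}{(D-2m)^m}\le2e^{-m}\lambda^{2m}(1-\lambda^2)^{-m}.$$

For small $\omega$ we have $-\log(1-\lambda^2)\le\nu$. For small $\eta$ we have $2\gamma\log(C/\eta)\le\nu$. The expected number of such sets that are matched within themselves is then at most $2e^{(\kappa-1+3\nu)m}=2e^{-\nu m}$. Summing over $m\ge\eta N/2$ completes the proof. ∎

## Appendix B: The cavity equation for Gaussian thresholds

**Lemma 6.** *Let $K\ge4$. There is $\sigma_{\rm c}\in(0,\infty)$ such that $\mathcal H$ is strictly increasing for $\sigma\ge\sigma_{\rm c}$. For $\sigma<\sigma_{\rm c}$, it has exactly two critical points: a local maximum with value $H_2$, followed by a local minimum with value $H_1$. As $\sigma\uparrow\sigma_{\rm c}$, these values stay bounded and (6) holds.*

*Proof.* **Convexity.** We first show that, for $0<a<a'<1$,

$$\Phi_H''(a)\le0\ \text{ and }\ H'\ge H\quad\Longrightarrow\quad\Phi_{H'}''(a')<0.\tag{9}$$

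Let $f$ be the density of $\tau$, and let $S$ be the sum of two independent uniform variables on $[0,1]$. Then

$$\Phi_H''(h)=(K-1)(K-2)\,\mathbb E f'\big(H+\mathrm{Bin}(K-3,h)+S\big).$$

Suppose $W$ has a continuous, piecewise linear, unimodal density $p$ with compact support and mode $w_0$. Then

$$\frac{\mathbb Ef'(H+W)}{f(H+w_0)}=-\int p'(w)\frac{f(H+w)}{f(H+w_0)}\,dw.\tag{10}$$

The Gaussian ratio increases with $H$ for $w<w_0$ and decreases for $w>w_0$. Hence (10) is strictly decreasing in $H$.

Take $W=S$. By symmetry, $g(t)=\mathbb Ef'(t+S)$ vanishes at $t=-1$, so it is positive for $t<-1$ and negative for $t>-1$. With $y=h/(1-h)$, the sign of $\Phi_H''(h)$ is that of

$$\sum_{j=0}^{K-3}\binom{K-3}jg(j+H)\,y^{j+H+1}.$$

This sum is strictly decreasing in $y$, which proves (9) for $H'=H$.

Now take $W=\mathrm{Bin}(K-3,a')+S$. Its density interpolates the binomial weights linearly, so it is unimodal. The monotonicity of (10) extends (9) to all $H'\ge H$.

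**Critical points.** Let $a$ be a critical point of $\mathcal H$ with $\Phi''_{\mathcal H(a)}(a)\le0$, and let $a'>a$. By (9), $\Phi_{\mathcal H(a)}$ is strictly concave on $(a,1)$. It is tangent to the diagonal at $a$, so $\mathcal H(a')>\mathcal H(a)$.

By (9) again, $\Phi_{\mathcal H(a')}$ is strictly concave on $(a,1)$. It lies above the diagonal at $a$ and meets it at $a'$, so its slope at $a'$ is less than 1. Thus $a$ is the last critical point of $\mathcal H$.

In the same way, a critical point with $\Phi''\ge0$ is the first one. So there are at most two critical points. Either $\mathcal H$ is strictly increasing, or it has the shape stated in the lemma.

**Dependence on $\sigma$.** The second alternative holds exactly when there are $a<a'$ and $H$ with

$$\Phi_H(a)<a,\qquad\Phi_H(a')>a'.\tag{11}$$

This condition is open in $\sigma$. It fails for large $\sigma$, because $\Phi_H'\le1/(\sigma\sqrt{2\pi})$. It holds for small $\sigma$ at $H=-3/2$, because $\mathbb P(\mathrm{Bin}(K-1,h)\ge2)$ has slope zero at both 0 and 1.

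To see that (11) persists when $\sigma$ decreases, regard $\mathrm{Bin}(K-1,h)-\tau$ as an observation. Then (11) describes a one-sided test of $h=a$ against $h=a'$, with size less than $a$ and power greater than $a'$. At a smaller $\sigma$, the same size and power are attained by adding independent Gaussian noise.

The binomial family has monotone likelihood ratio, and Gaussian convolution preserves this property. By the Neyman–Pearson lemma, a one-sided test does at least as well, so (11) still holds. The set of such $\sigma$ is therefore an interval $(0,\sigma_{\rm c})$.

**The limit $\sigma\uparrow\sigma_{\rm c}$.** By (2), $\Phi_H'\to0$ as $|H|\to\infty$, uniformly for $\sigma$ near $\sigma_{\rm c}$. So $H_1$ and $H_2$ stay bounded.

Along a convergent subsequence, the two critical points tend to solutions $a\le a'$ of (1) at $\sigma_{\rm c}$, with $\mathcal H(a)\ge\mathcal H(a')$. Strict monotonicity at $\sigma_{\rm c}$ forces $H_1$ and $H_2$ to have the same limit. All limit points of $h_-(H_1)$ and $h_+(H_2)$ solve (1) at that field, so they coincide. ∎

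## Appendix C: Crossing a small avalanche through equilibria

A small jump of $Z(s)$ can be crossed gradually if $s$ is not too small. We stop the avalanche part way, and show that it does not continue by itself at the lower field $H$.

**Lemma 7.** *Let $G$ be $K$-regular with $K\ge4$, and let $1/4\le s_-<s_+\le1$. Suppose that (1) has unique solutions $h^\pm$ at the fields $H+s_\pm$, and that*

$$K^2(h^+-h^-)<c_*:=(K-1)\min_{0\le j\le K-2}\mathbb P\big(j+1<\tau-H\le j+\tfrac54\big).$$

*Then $\mathrm{core}(Z(s_-))$ and $\mathrm{core}(Z(s_+))$ are linked.*

*Proof.* Give the agents independent uniform marks $\xi_i\in(0,1)$. For integers $\ell\ge0$ and $0<u<1$, define

$$S_0=Z(s_-),\qquad S_{\ell+1}=B_{H+s_+}(S_\ell),\qquad S_{\ell+u}=S_\ell\cup\{i\in S_{\ell+1}:\xi_i\le u\}.$$

Put $Z_t=\mathrm{cl}_H(S_t)$. These closed sets increase from $Z_0=Z(s_-)$ to $Z_\infty=Z(s_+)$. We verify the hypotheses of Lemma 3 on $[0,\infty]$. At $t=\infty$ they follow from Lemmas 1 and 2 and monotone convergence, so let $t$ be finite. Then $S_t$ is finitary, and $Z_t$ is the outcome of an admissible process.

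**Uniqueness of the messages.** Let $m^\pm$ be the messages of $Z(s_\pm)$, and let $e$ be those of $S_t$. Then $m^-\le e\le m^+$. The messages $m$ of $Z_t$ satisfy

$$m_{i\to j}=1\iff e_{i\to j}=1\ \text{ or }\ \sum_{l\in\partial i\setminus j}m_{l\to i}+H\ge\tau_i.\tag{12}$$

Let $\bar m$ be the greatest solution of (12). Then $\max(\bar m,m^+)$ is a subsolution of (4) at $s_+$. By uniqueness at that field, $m^-\le m\le\bar m\le m^+$ almost surely.

Let $\pi$ be the probability that $m$ and $\bar m$ differ on a given directed edge. Suppose $m_{i\to j}=0$ and $\bar m_{i\to j}=1$. Change the incoming messages from $m$ to $\bar m$ one at a time. Some child $l$ with $m_{l\to i}<\bar m_{l\to i}$ makes the sum in (12) reach the threshold.

Let $n^\pm$ be the sums of $m^\pm$ over the other $K-2$ children. Then $\tau_i\le n^++1+H$. Also $m^-_{i\to j}=0$, so $\tau_i>n^-+H+s_-$. Hence

$$n^+\ne n^-\quad\text{or}\quad n^-+H+s_-<\tau_i\le n^-+1+H.$$

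This event is independent of the branch of $l$. Summing over $l$ and using (2),

$$\pi\le\pi\big[K^2(h^+-h^-)+\Phi'_{H+s_-}(h^-)-c_*\big].$$

The bracket is less than 1, so $\pi=0$.

**Finite certificates and continuity.** If $o\in Z_t$, a finite part of $S_t$ certifies this. Suppose instead that $o\notin Z_t$. Since $m=\bar m$, iterating (12) from all ones at a large enough depth gives the correct messages into $o$.

Let $A$ consist of $o$ and the nodes joined to her by a path of zero messages in this iteration. Then $A$ is finite, and each $i\in A$ has fewer than $T_i$ neighbours outside $A$.

Moreover, $A$ is disjoint from $S_t$. Indeed $o\notin S_t$, and a child of a node outside $S_t$ belongs to $S_t$ only if her message $e$ to that node is 1. So $A$ certifies that $o\notin Z_t$.

Thus $Z_t$ is finitary. Both kinds of certificate almost surely survive a small change of $t$, so $\mathbb P(o\in Z_t)$ is continuous.

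**Absence of weak rays.** A weak agent has only $T_i-1$ senders. So she belongs to $S_t$, and all her senders joined before her. The agents of a weak ray therefore join at strictly increasing stages.

Only $\lceil t\rceil$ stages lead from $S_0$ to $S_t$, so the whole ray lies in $S_0$. Its agents then have the same senders for $m$ as for $m^-$. It is thus a weak ray of $Z(s_-)$, contrary to Lemma 2(b). Lemmas 1 and 3 complete the proof. ∎

## References

[1] L. Dall'Asta, *Coordination problems on networks revisited: statics and dynamics*, arXiv:2106.02548 (2021).

[2] S. Morris, Rev. Econ. Stud. **67**, 57 (2000).

[3] D. J. Watts, Proc. Natl. Acad. Sci. USA **99**, 5766 (2002).

[4] D. Dhar, P. Shukla and J. P. Sethna, J. Phys. A **30**, 5259 (1997).

[5] M. Lelarge, Games Econ. Behav. **75**, 752 (2012); arXiv:1012.2062.

[6] F. Detcheverry, M. L. Rosinberg and G. Tarjus, Eur. Phys. J. B **44**, 327 (2005); arXiv:cond-mat/0411677.

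[7] F. J. Pérez-Reche, M. L. Rosinberg and G. Tarjus, Phys. Rev. B **77**, 064422 (2008).

[8] M. L. Rosinberg, G. Tarjus and F. J. Pérez-Reche, J. Stat. Mech. P03003 (2009); arXiv:0809.3774.

[9] P. Milgrom and J. Roberts, Econometrica **58**, 1255 (1990).

[10] J. Bergin and B. L. Lipman, Econometrica **64**, 943 (1996).

[11] A. Montanari and A. Saberi, Proc. Natl. Acad. Sci. USA **107**, 20196 (2010).

[12] M. Pęski, Theor. Econ. **20**, 583 (2025).

[13] P. Shukla, Phys. Rev. E **63**, 027102 (2001).

[14] A. Lucas and C. H. Lee, Phys. Rev. E **87**, 032806 (2013); arXiv:1210.6044.

[15] A. Orlitsky, K. Viswanathan and J. Zhang, IEEE Trans. Inf. Theory **51**, 929 (2005).

[16] S. Janson, Combin. Probab. Comput. **18**, 205 (2009).

[17] S. Janson and M. J. Luczak, Random Struct. Algorithms **30**, 50 (2007).

[18] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024).
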